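\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On Sparsity and Sub-Exponential Tails\\ in the Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garivier and Pilliat proved that a sparse sub-Gaussian random matrix preserves the distances between $n$ points, provided that its density is at least the squared ratio of the $\ell_\infty$ and $\ell_2$ norms of every pairwise difference, and that it has about $\epsilon^{-2}\ln^3 n$ rows. We give a short proof of this theorem, based on Taylor's formula and Markov's inequality. The sparsity condition bounds one exponential moment of each projected coordinate, and the squared coordinates can then be capped at a level that does not change the event under study. The result is stronger than the original: $50\,\epsilon^{-2}\ln^2(3n^2/\delta)$ rows give success with probability $1-\delta$, and sub-Gaussianity can be weakened to a sub-exponential condition. As a complement, we recover their two upper bounds in dimension of order $\epsilon^{-2}\ln n$.
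\end{abstract}

\section{Introduction}

Fix $n\geq 2$ points $x_1,\dots,x_n\in\R^p$, not all equal, and a tolerance $\epsilon\in(0,1)$. The lemma of \citet{JL84} provides a $d\times p$ matrix $A$, with $d$ of order $\ln(n)/\epsilon^2$, such that
\begin{equation}\label{eq:JL}
\forall\, 1\leq i,j\leq n,\quad (1-\epsilon)\|x_i-x_j\|^2\leq \|Ax_i-Ax_j\|^2\leq(1+\epsilon)\|x_i-x_j\|^2\;,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. One may draw the entries of $A$ independently from a Gaussian law \citep{IM98}, or from a law with only two or three values \citep{Ach03}. The product $Ax$ is cheaper to compute when most entries vanish, which motivates the model
\begin{equation}\label{eq:model}
A_{ik}=\frac{\zeta_{ik}U_{ik}}{\sqrt{dq}}\;,\qquad 1\leq i\leq d,\quad 1\leq k\leq p\;.
\end{equation}
Here all the variables are independent, the \emph{mask} $\zeta_{ik}$ is Bernoulli with parameter $q\in(0,1]$, and $U_{ik}$ has mean $0$ and variance $1$ and is \emph{$1$-sub-Gaussian}: $\E[e^{\lambda U_{ik}}]\leq e^{\lambda^2/2}$ for all real $\lambda$. The admissible values of $q$ depend on the data through
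\[
\nu=\max_{x_i\neq x_j}\frac{\|x_i-x_j\|_\infty^2}{\|x_i-x_j\|^2}\;.
\]

\citet{AC09} and \citet{Mat08} studied this model, with Gaussian variables and with random signs respectively, when $q$ exceeds $\nu$ by a logarithmic factor. \citet{FHL22} improved this factor in the Gaussian case. Matrices with a prescribed number of non-zero entries per column form a different model, for which we refer to \citet{KN14} and \citet{Li24}. The result that concerns us here is Theorem~3 of \citet{GP25}, which goes all the way down to $q=\nu$. It states that, for $\delta\in(0,1)$, Property~\eqref{eq:JL} holds with probability at least $1-\delta$ whenever $q\geq\nu$ and
\begin{equation}\label{eq:GP}
d\geq\frac{12}{\epsilon^2}\ln(3n^2/\delta)\,\Psi^2\;,\qquad \Psi=1+\sqrt{4\ln(3nd/\delta)}+2\ln(3nd/\delta)\;.
\end{equation}
Their proof conditions on the mask and compares exponential moments with those of a Gaussian variable. It controls the largest conditional variance by Bernstein's inequality and a union bound over the rows, and the sum of these variances by another exponential moment. A fourth-moment expansion then handles the lower tail.

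Our first and main aim is to prove this theorem without any of these steps. Let $y$ be a normalized difference of two points, and let $Z_i=\sqrt d\,(Ay)_i$. The condition $q\geq\nu$ gives $\E[e^{|Z_i|}]\leq 6$ in one line. The square $Z_i^2$ need not have exponential moments bounded uniformly in $q$, but replacing it by $\min(Z_i^2,2d)$ costs nothing, since a single term of size $2d$ already makes the sum too large. The capped square is at most $\sqrt{2d}\,|Z_i|$, so Chernoff's method applies to it. The resulting condition on $d$ is explicit, and has one logarithm fewer than~\eqref{eq:GP}.

The ingredients have precedents. \citet{Mat08} bounds the Laplace transform of $Z_i$ without conditioning on the mask, and then truncates $Z_i$. Truncation followed by a Taylor bound on the exponential is the classical approach to heavy-tailed sums \citep{Nag79,BMP20}, and capping is a standard variant of it. Up to constants, our Proposition~\ref{prop:shell} is also known: it follows from the Hanson-Wright inequalities for sub-exponential variables of \citet{GSS19}, see Proposition~2.2 of \citet{Sam20}. We use none of these results. Our contribution is to reduce the sparse theorem to this estimate, and to prove the estimate in a few lines with sufficient constants.

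Our second aim is to show what sub-Gaussianity adds: it makes the dimension $\ln(n)/\epsilon^2$ accessible. We recover in this way Theorems~1 and~2 of \citet{GP25}, the latter under a weaker sparsity condition. Their lower bound on $q$ is a separate result, which we do not revisit.

Section~\ref{sec:main} contains the main theorem and its entire proof. The remainder is complementary: Section~\ref{sec:optimal} deals with sparse matrices in dimension of order $\ln(n)/\epsilon^2$, with a proof in Appendix~\ref{sec:proof}, and Section~\ref{sec:dense} with dense matrices.

\section{Random projections at maximal sparsity}\label{sec:main}

We begin with a deviation bound in which sparsity plays no role, and then apply it to the rows of~\eqref{eq:model}.

\subsection{Chernoff's method for capped squares}

\begin{proposition}\label{prop:shell}
Let $Z_1,\dots,Z_d$ be independent, with $\E[Z_i^2]=1$ and $\E[e^{|Z_i|}]\leq 6$. For all $\epsilon\in(0,1)$,
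\[
\P\left(\frac{Z_1^2+\dots+Z_d^2}{d}\notin[1-\epsilon,1+\epsilon]\right)\leq 6\,e^{-\epsilon\sqrt{d/50}}\;.
\]
\end{proposition}

\begin{proof}
Let $W_i=\min(Z_i^2,2d)$. If $\sum_i Z_i^2>(1+\epsilon)d$, then $\sum_i W_i>(1+\epsilon)d$ too: either the two sums coincide, or one of the $W_i$ equals $2d$.

Take $\ell=1/\sqrt{50d}$, so that $\ell W_i\leq\ell\sqrt{2d}\,|Z_i|=|Z_i|/5$. As $0\leq W_i\leq Z_i^2$, Taylor's formula gives
\[
e^{\ell W_i}\leq 1+\ell Z_i^2+\frac{\ell^2}{2}Z_i^4\,e^{|Z_i|/5}
\qquad\text{and}\qquad
e^{-\ell Z_i^2}\leq 1-\ell Z_i^2+\frac{\ell^2}{2}Z_i^4\;.
\]
The inequality $u\leq e^{u-1}$ at $u=|z|/5$ yields $z^4e^{|z|/5}\leq(5/e)^4e^{|z|}\leq 12\,e^{|z|}$. Both remainders therefore have expectation at most $36\ell^2\leq 1/d$, and
\[
\E\big[e^{\ell W_i}\big]\leq e^{\ell+1/d}\;,\qquad \E\big[e^{-\ell Z_i^2}\big]\leq e^{-\ell+1/d}\;.
\]
By independence and Markov's inequality, each of the events $\{\sum_i W_i>(1+\epsilon)d\}$ and $\{\sum_i Z_i^2<(1-\epsilon)d\}$ has probability at most $e^{1-\ell\epsilon d}$. It remains to note that $\ell d=\sqrt{d/50}$ and $2e<6$.
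\end{proof}

\subsection{Application to sparse matrices}

\begin{theorem}\label{thm:main}
Let $A$ be drawn according to~\eqref{eq:model}, and let $\delta\in(0,1)$. If
\begin{equation}\label{eq:main}
q\geq\nu\qquad\text{and}\qquad d\geq\frac{50}{\epsilon^2}\ln^2(3n^2/\delta)\;,
\end{equation}
then Property~\eqref{eq:JL} holds with probability at least $1-\delta$. In particular, this is the case if $q\geq\nu$ and $d$ satisfies~\eqref{eq:GP}.
\end{theorem}

\begin{proof}
Let $y=(x_a-x_b)/\|x_a-x_b\|$ for two distinct points $x_a,x_b$. Then $\|Ay\|^2=\frac1d\sum_i Z_i^2$, where the variables
\begin{equation}\label{eq:Z}
Z_i=\sum_{k=1}^p\frac{y_k}{\sqrt q}\,\zeta_{ik}U_{ik}
\end{equation}
are independent and satisfy $\E[Z_i^2]=\|y\|^2=1$. For $|\lambda|\leq1$ we have $\E[e^{\lambda U_{ik}}]\leq e^{\lambda^2/2}\leq1+\lambda^2$, and hence $\E[e^{\lambda\zeta_{ik}U_{ik}}]\leq 1+q\lambda^2$. Since $y_k^2\leq\nu\leq q$, we may take $\lambda=\pm y_k/\sqrt q$:
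\begin{equation}\label{eq:key}
\E\big[e^{\pm Z_i}\big]\leq\prod_{k=1}^p\big(1+y_k^2\big)\leq e\;.
\end{equation}
Thus $\E[e^{|Z_i|}]\leq2e<6$. By Proposition~\ref{prop:shell} and a union bound over fewer than $n^2/2$ pairs, Property~\eqref{eq:JL} fails with probability at most $3n^2e^{-\epsilon\sqrt{d/50}}\leq\delta$.

For the last assertion, note that $\ln(3nd/\delta)\geq1$ gives $\Psi\geq5$, and that $\Psi\geq2\ln(3nd/\delta)\geq\ln(3n^2/\delta)$. Hence~\eqref{eq:GP} implies $d\geq60\,\epsilon^{-2}\ln^2(3n^2/\delta)$.
\end{proof}

\subsection{Which assumptions were needed?}

Apart from its mean and variance, the law of $U_{ik}$ entered the proof only through the inequality $\E[e^{\lambda U_{ik}}]\leq1+\lambda^2$ for $|\lambda|\leq1$. Theorem~\ref{thm:main} is therefore valid under this weaker assumption. An example is the Laplace law of variance $1$, whose Laplace transform is $1/(1-\lambda^2/2)$ and which is not sub-Gaussian. The same law shows that the exponent in Proposition~\ref{prop:shell} cannot grow faster than $\sqrt d$, since it satisfies the hypotheses and $\P(Z_1^2>2d)=e^{-2\sqrt d}$.

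No union bound over the rows was taken, and this is why $\ln d$ has disappeared from the condition. For fixed $n$ and $\delta$, the dimension in~\eqref{eq:main} is of order $\epsilon^{-2}$, whereas~\eqref{eq:GP} requires the order $\epsilon^{-2}\ln^2(1/\epsilon)$.

\section{Sparse projections in logarithmic dimension}\label{sec:optimal}

With sub-Gaussian entries, one of the two logarithms in~\eqref{eq:main} can be moved from $d$ to $q$. The tool is the usual Gaussian comparison, found for instance in \citet{HKZ12} and \citet{GP25}. If $\E[e^{\lambda Z}]\leq e^{\lambda^2v/2}$ for all $\lambda$, and if $G\sim\mathcal N(0,1)$ is independent of $Z$, then for $\ell\geq0$ such that $\ell v<1/2$,
\begin{equation}\label{eq:gauss}
\E\big[e^{\ell Z^2}\big]=\E\big[e^{\sqrt{2\ell}\,GZ}\big]\leq\E\big[e^{\ell vG^2}\big]=(1-2\ell v)^{-1/2}\;.
\end{equation}

\begin{theorem}\label{thm:optimal}
Let $A$ be drawn according to~\eqref{eq:model}, and let $\delta\in(0,1]$. If
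\begin{equation}\label{eq:optimal}
d\geq\frac{24}{\epsilon^2}\ln(2n^2/\delta)\qquad\text{and}\qquad q\geq\nu\,\max\left\{1,\;\frac{\epsilon\ln(dn^2/\delta)}{\ln(3/\epsilon)}\right\}\;,
\end{equation}
then Property~\eqref{eq:JL} holds with probability greater than $1-\delta$.
\end{theorem}

Theorem~2 of \citet{GP25} asserts that~\eqref{eq:JL} has positive probability when $d\geq36\ln(2n^2)/(\epsilon^2-\epsilon^3)$ and
\[
q\geq\frac{18\|y\|_4^4+2\|y\|_\infty^2}{\epsilon^2}\,\ln(2dn^2)
\]
for every normalized difference $y$. The latter condition forces $q\geq2\nu\epsilon^{-2}\ln(2dn^2)$, so their statement follows from Theorem~\ref{thm:optimal} with $\delta=1$.

The form of the condition on $q$ in~\eqref{eq:optimal} is due to \citet{FHL22}, who obtained it for Gaussian $U_{ik}$, with unspecified constants, in their analysis of the fast Johnson-Lindenstrauss transform. Like them and \citet{AC09}, we set aside the masks for which a row has a large conditional variance. Their central estimate is a deviation bound for the sum of the squares of these variances. We avoid it by averaging over the mask one row at a time, which only requires a second moment.

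\section{En passant: dense matrices}\label{sec:dense}

For completeness, we record a compact form of the known argument for $q=1$, which gives Theorem~1 of \citet{GP25}. The variables~\eqref{eq:Z} are then $1$-sub-Gaussian with variance $1$, whatever the unit vector $y$. For $0\leq\ell<1/2$, Inequality~\eqref{eq:gauss} gives
\[
\ln\E\big[e^{\ell(Z_i^2-1)}\big]\leq-\ell-\frac12\ln(1-2\ell)=\sum_{k\geq2}\frac{(2\ell)^k}{2k}\leq\frac{\ell^2}{1-2\ell}\;.
\]
Comparing the terms of order two at $\ell=0$ shows that $\Var[Z_i^2]\leq2$. Since $1-Z_i^2\leq1$, Taylor's formula yields the same bound on the other side:
\[
\ln\E\big[e^{\ell(1-Z_i^2)}\big]\leq\ln\big(1+\ell^2e^{\ell}\big)\leq\frac{\ell^2}{1-2\ell}\;.
\]
Markov's inequality with $\ell=\epsilon/(2+2\epsilon)$ now gives
\[
\P\big(\|Ay\|^2\notin[1-\epsilon,1+\epsilon]\big)\leq2\exp\left(-\frac{d\epsilon^2}{4(1+\epsilon)}\right)\leq2\exp\left(-\frac{d(\epsilon^2-\epsilon^3)}{4}\right)\;.
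\]
If $d\geq8\ln(n)/(\epsilon^2-\epsilon^3)$, this is at most $2/n^2$, and~\eqref{eq:JL} has positive probability by the union bound.

\appendix
\section{Proof of Theorem~\ref{thm:optimal}}\label{sec:proof}

Fix a normalized difference $y$, define $Z_i$ by~\eqref{eq:Z}, and let $v_i=\sum_k y_k^2\zeta_{ik}/q$. The pairs $(Z_i,v_i)$ are independent. We have $\E[v_i]=1$ and $\Var[v_i]\leq\sum_k y_k^4/q\leq\nu/q\leq1$, so that $\E[v_i^2]\leq2$. Write $\E_U$ for the expectation given the mask. Then $\E_U[Z_i^2]=v_i$, and $\E_U[e^{\lambda Z_i}]\leq e^{\lambda^2v_i/2}$ for all $\lambda$. Set
\[
\ell=\epsilon/12\;,\qquad B=3/\epsilon\;,\qquad E_i=\{v_i\leq B\}=\{\ell v_i\leq1/4\}\;.
\]

\paragraph{Rows of moderate variance.}
For $0\leq u\leq1/4$ we have $(1-2u)^{-1/2}\leq1+u+3u^2$. Indeed, $((1-2u)^{-1/2}-1-u)/u^2$ is a power series with non-negative coefficients, and its value at $1/4$ is $16\sqrt2-20<3$. On $E_i$, Inequality~\eqref{eq:gauss} thus gives the upper sign in
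\[
\E_U\big[e^{\pm\ell Z_i^2}\big]\leq1\pm\ell v_i+3\ell^2v_i^2\;.
\]
The lower sign follows from the upper one, because $e^{-u}\leq e^u-2u$ for $u\geq0$. The right-hand side is positive for every value of $v_i$, so averaging over the mask gives
\[
\E\big[e^{\pm\ell Z_i^2}\mathbf 1_{E_i}\big]\leq1\pm\ell+6\ell^2\leq e^{\pm\ell+6\ell^2}\;.
\]
Markov's inequality applied to the products $\prod_i e^{\pm\ell Z_i^2}\mathbf 1_{E_i}$ yields
\begin{equation}\label{eq:moderate}
\P\Big(\big\{\|Ay\|^2\notin[1-\epsilon,1+\epsilon]\big\}\cap\bigcap_{i=1}^dE_i\Big)\leq2e^{-d(\ell\epsilon-6\ell^2)}=2e^{-d\epsilon^2/24}\leq\frac{\delta}{n^2}\;.
\end{equation}

\paragraph{Rows of large variance.}
Let $m=q/\nu$. The variable $mv_i=\sum_k(y_k^2/\nu)\zeta_{ik}$ is a sum of independent $[0,1]$-valued terms, and has mean $m$. Since $B^u\leq1+(B-1)u$ on $[0,1]$, we get $\E[B^{mv_i}]\leq e^{(B-1)m}$. Moreover, the function $B\mapsto\frac23B\ln B-B+1$ is positive at $3$ and increasing on $[3,\infty)$. Markov's inequality and~\eqref{eq:optimal} therefore give
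\begin{equation}\label{eq:large}
\P(v_i>B)\leq e^{-m(B\ln B-B+1)}\leq e^{-\frac m3B\ln B}=e^{-m\ln(3/\epsilon)/\epsilon}\leq\frac{\delta}{dn^2}\;.
\end{equation}

By~\eqref{eq:moderate} and~\eqref{eq:large}, each pair of points violates~\eqref{eq:JL} with probability at most $2\delta/n^2$. There are fewer than $n^2/2$ pairs, and the theorem follows.\qed

\begin{thebibliography}{99}

\bibitem[Achlioptas(2003)]{Ach03}
D.~Achlioptas.
Database-friendly random projections: Johnson-Lindenstrauss with binary coins.
\emph{Journal of Computer and System Sciences}, 66(4):671--687, 2003.

\bibitem[Ailon and Chazelle(2009)]{AC09}
N.~Ailon and B.~Chazelle.
The fast Johnson-Lindenstrauss transform and approximate nearest neighbors.
\emph{SIAM Journal on Computing}, 39(1):302--322, 2009.

\bibitem[Bakhshizadeh et~al.(2020)]{BMP20}
M.~Bakhshizadeh, A.~Maleki, and V.~H. de~la Pe\~na.
Sharp concentration results for heavy-tailed distributions.
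arXiv:2003.13819, 2020.

\bibitem[Fandina et~al.(2022)]{FHL22}
O.~N. Fandina, M.~M. H{\o}gsgaard, and K.~G. Larsen.
The fast Johnson-Lindenstrauss transform is even faster.
arXiv:2204.01800, 2022.

\bibitem[Garivier and Pilliat(2025)]{GP25}
A.~Garivier and E.~Pilliat.
On sparsity and sub-Gaussianity in the Johnson-Lindenstrauss lemma.
\emph{Transactions on Machine Learning Research}, 2025.
Statements are quoted from the corrected version, arXiv:2409.06275.

\bibitem[G\"otze et~al.(2019)]{GSS19}
F.~G\"otze, H.~Sambale, and A.~Sinulis.
Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables.
arXiv:1903.05964, 2019.

\bibitem[Hsu et~al.(2012)]{HKZ12}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Indyk and Motwani(1998)]{IM98}
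P.~Indyk and R.~Motwani.
Approximate nearest neighbors: towards removing the curse of dimensionality.
In \emph{Proceedings of the 30th ACM Symposium on Theory of Computing}, pages 604--613, 1998.

\bibitem[Johnson and Lindenstrauss(1984)]{JL84}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem[Kane and Nelson(2014)]{KN14}
D.~M. Kane and J.~Nelson.
Sparser Johnson-Lindenstrauss transforms.
\emph{Journal of the ACM}, 61(1):Article 4, 2014.

\bibitem[Li(2024)]{Li24}
Y.~Li.
Simple, unified analysis of Johnson-Lindenstrauss with applications.
arXiv:2402.10232, 2024.

\bibitem[Matou\v{s}ek(2008)]{Mat08}
J.~Matou\v{s}ek.
On variants of the Johnson-Lindenstrauss lemma.
\emph{Random Structures \& Algorithms}, 33(2):142--156, 2008.

\bibitem[Nagaev(1979)]{Nag79}
S.~V. Nagaev.
Large deviations of sums of independent random variables.
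\emph{The Annals of Probability}, 7(5):745--789, 1979.

\bibitem[Sambale(2020)]{Sam20}
H.~Sambale.
Some notes on concentration for $\alpha$-subexponential random variables.
arXiv:2002.10761, version of February 2020.

\end{thebibliography}

\end{document}
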